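\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip}
\usepackage[margin=1.05in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Mod}{\operatorname{Mod}}
\newcommand{\foc}{\mathrm{foc}}
\newcommand{\free}{\mathrm{free}}

\title{The Price of Deterrence in Networked Systems\\ with Hidden Investments and Attacks in Waves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Price of Deterrence is the least investment by a Defender that makes every attack unprofitable. Ebel and Mitra obtained it for a single system whose vulnerability is known to an Attacker who acts once. We study networked systems in which the Defender commits to a known distribution of investments and hides the outcome. The Attacker acts in $r$ waves, and sees after each wave which components it has broken. We assume that the effort needed to reach vulnerability $s$ grows as $s^{-\gamma}$, as in Gordon and Loeb's Class I, and that the Attacker's gain $G$ is large. Against an Attacker who keeps to one route of its choice, we show that the price is $G^\gamma$ times the $p$-modulus, a nonlinear electrical conductance, of the family of routes. This holds up to factors depending only on $r$ and $\gamma$, and the exponent is $p=1+\gamma^r/(1+\gamma+\dots+\gamma^{r-1})$. On attack graphs the law extends, for $r\le2$, to an Attacker who is free to combine routes. For $\gamma=1$ this extension fails for every finite $r\ge3$. If the waves are unlimited, hiding the investments in an attack graph saves nothing to first order. Finally, against one wave the optimal expected investment is asymptotically at most the fraction $1/(1+\gamma)$ of the loss from a breach, and this constant is sharp.
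\end{abstract}

\section{Introduction}

A central question in the economics of cybersecurity is how much a Defender should invest. Gordon and Loeb \cite{GL} answered it for a fixed threat, and found that the investment is at most $1/\ee$ of the expected loss. Their rule holds for all log-convex breach probability functions \cite{Bar,Lel}. Ebel and Mitra \cite{EM} added a rational Attacker who buys independent attempts at a breach. They identified the Price of Deterrence, at which the Attacker withdraws, and found that the Defender may invest nearly its entire potential loss. They named networked systems, sequential play and deception as directions for further work.

These three directions are linked. A network offers many places to invest, so the Defender may hide a few strong components among many weak ones and force the Attacker to spread its effort. But an Attacker who can try again learns from its failures where the strong components are. Our goal is to find the Price of Deterrence when both effects are present.

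We consider effort functions that grow as $s^{-\gamma}$ for small vulnerability $s$, a large gain $G$, and an Attacker with $r$ waves. Our main result, Theorem \ref{thm:main}, is that against an Attacker who keeps to one route,
\begin{equation}\label{eq:law}
\text{Price of Deterrence}\ \asymp\ G^\gamma\Mod_{p_r},
\qquad p_r=1+\frac{\gamma^r}{1+\gamma+\dots+\gamma^{r-1}} .
\end{equation}
The implied constants depend only on $r$ and $\gamma$. The network enters through its modulus $\Mod_p$, the value of a convex program. For an undirected graph this is the effective conductance when $p=2$, and the minimum cut when $p=1$. For instance, if $\gamma=1$, then a defense with $k$ identical layers has a price of order $Gk^{-1/r}$. The policy that attains (\ref{eq:law}) uses a hierarchy of decoys, of which the Attacker can afford to strip away only one level in each wave.

An Attacker who may combine routes can use one route to learn about another. On attack graphs we prove that (\ref{eq:law}) still holds for one wave and for two, in the latter case by placing decoys on a random Cantor set of cuts. For $\gamma=1$ we prove that it fails for every finite $r\ge3$. With unlimited waves we obtain the exact asymptotic price on attack graphs, and it is attained without any secrecy. We also show that against one wave secrecy restores, asymptotically, a cap on investment of the Gordon-Loeb type.

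\subsection*{Other Related Work}

Majumdar and Chavan \cite{MC} find the least-cost deterrent when the Defender invests in both discovery and repair. Varshney and Wu \cite{VW} study a publicly announced defense of a graph against an Attacker who selects a path and an effort. Tan, Chin and Ling \cite{TCL} give optimal index policies for adaptive Attackers on series-parallel graphs with a fixed, known defense. To our knowledge, the price of deterring an Attacker who learns about hidden investments in a bounded number of waves has not been determined before, even for layers in series.

Swire \cite{Swi} argues informally that secrecy is useful to the extent that attackers do not learn, and (\ref{eq:law}) quantifies this view. See \cite{PP} for a recent game-theoretic study of obscurity. Concentrating resources on one random location is a familiar strategy in contests on networks of targets \cite{KR}, and our one-wave policy is of this kind. Attacks in waves are known in military operations research as shoot-look-shoot \cite{GW}, and $r$-th root trade-offs appear in stochastic covering with $r$ rounds \cite{AAK}.

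The modulus of a network goes back to Duffin \cite{Duf}. It is developed in \cite{Alb}, and applied to a different security game in \cite{AKP}. Lengthening all paths at least linear cost is the problem of Fulkerson and Harding \cite{FH}. We also borrow two standard devices, the random level cut of a distance function and Cantor sets defined by restricting digits \cite{BP}.

Sections 2 and 3 give the assumptions and the model. Section 4 constructs attacks, which yield lower bounds on the price. Section 5 constructs the matching defenses. Section 6 treats the optimal investment, and Sec.~7 concludes. The two longer proofs are in the Appendix.

\section{Preliminaries}

\subsection{Components, Routes, and Hardness}

A \emph{system} is a finite set $E$ of components with a nonempty family $\mathcal P$ of nonempty subsets, called \emph{routes}. It is breached when all components of some route are broken. In an \emph{attack graph}, the components are the edges of a directed or undirected graph, and the routes are the paths from a source to a target.

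Each component $e$ is a copy of the system in \cite{EM}. It has initial vulnerability $v_e\in(0,1)$, which the Defender may lower to $s$ at cost $d_eZ_e(s,v_e)$. The effort function $Z_e$ is continuous and decreasing in $s$, and vanishes at $s=v_e$. An Attacker who buys $y\ge0$ attempts at unit cost $c_e$ breaks the component with probability $1-(1-s)^y$. As in \cite{EM}, $y$ is a real number.

We define the \emph{hardness} $w=c_e/\{-\log(1-s)\}$, so that an outlay $x$ breaks the component with probability
\begin{equation}\label{eq:break}
1-\ee^{-x/w}\le x/w .
\end{equation}
Let $w_e^0>0$ be the initial hardness. Let $k_e(w)$ be the Defender's cost of hardness $w$, with $k_e(w)=0$ for $w\le w_e^0$.

\subsection{Effort Functions}

We assume throughout that there are a common $\gamma>0$ and constants $A_e>0$ such that
\begin{equation}\label{eq:ass}
Z_e(s,v_e)\sim A_e\,s^{-\gamma}\qquad\text{as }s\to0 .
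\end{equation}
Put $\kappa_e=d_eA_ec_e^{-\gamma}$. Then $k_e(w)\sim\kappa_ew^\gamma$ as $w\to\infty$. Hence for each $\varepsilon>0$ there is an $M$ with
\begin{equation}\label{eq:transfer}
(1-\varepsilon)\kappa_ew^\gamma-M\le k_e(w)\le(1+\varepsilon)\kappa_ew^\gamma+M
\qquad\text{for all }e\text{ and }w\ge0 .
\end{equation}

\subsubsection*{Example}
For Gordon and Loeb's Class I, $Z_e(s,v)=\{(v/s)^{1/\beta}-1\}/\alpha_e$. Thus (\ref{eq:ass}) holds with $\gamma=1/\beta$, which is the log convexity parameter of \cite{EM}. In their range $\beta\ge1$, the inequalities $w/c_e\le1/s\le1+w/c_e$ give
\begin{equation}\label{eq:GL}
\kappa_ew^\gamma-d_e/\alpha_e\le k_e(w)\le\kappa_ew^\gamma .
\end{equation}

\subsection{Modulus and Exponents}

A vector $\rho\ge0$ is \emph{admissible} if $\sum_{e\in P}\rho_e\ge1$ for every route $P$. For $p\ge1$,
\[
\Mod_p=\min\Big\{\sum_e\kappa_e\rho_e^p:\ \rho\text{ admissible}\Big\}.
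\]
In an attack graph, $\Mod_1$ is the least $\kappa$-weight of a cut between source and target. If the graph is undirected, $\Mod_2$ is the effective conductance between them \cite{Duf,Alb}.

For a finite $r\ge1$, write $p=p_r$ and $K=1+1/\gamma$, and define
\[
\eta_i=\frac{\gamma^i+\dots+\gamma^{r-1}}{1+\dots+\gamma^{r-1}}\quad(-1\le i\le r-1),\qquad\eta_r=0 .
\]
Then $1-\eta_i+\gamma\eta_{i-1}=p$ for $0\le i\le r$, and $\eta_{i-1}\le K\eta_i$ for $0\le i\le r-1$. To a number $\rho\in(0,1]$ we attach the \emph{ladder} $a_i=\rho^{\eta_i}$. It is nondecreasing, $a_0=\rho$, $a_r=1$, and
\begin{align}
(\rho/a_i)\,a_{i-1}^\gamma&=\rho^p&&(0\le i\le r),\label{eq:ladder}\\
a_{i-1}&\ge a_i^K&&(0\le i\le r-1).\label{eq:K}
\end{align}
Both players will use this ladder.

\section{Attacker and Defender: Model and Information}

\subsection{Model of Defender}

A \emph{policy} is a joint distribution of hardnesses $w_e\ge w_e^0$. Its cost is $\sum_e\E k_e(w_e)$. The Defender commits to the policy and draws from it once. The Attacker knows the policy, but not the draw. Deterministic policies are therefore the public investments of \cite{EM}.

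\subsection{Model of Attacker}

In each of $r$ waves the Attacker chooses an outlay on each component, wherever it lies in the system. It then sees which components are broken, and these stay broken. Given the hardnesses, all trials are independent and follow (\ref{eq:break}). Equivalently, $e$ breaks when the cumulative outlay on it reaches the \emph{threshold} $\theta_e=w_e\xi_e$, where the $\xi_e$ are standard exponential variables, independent of each other and of $w$. The case $r=\infty$ allows any finite number of waves.

The Attacker's \emph{profit} is $G$ times the breach probability, less its expected outlay. A \emph{focused} Attacker selects one route at the start and spends only on that route. A \emph{free} Attacker has no such restriction.

\subsection{The Price of Deterrence}

A policy \emph{deters} if no attack has positive profit. Let $\Pi_r^\foc\le\Pi_r^\free$ be the infimal costs of deterring the two kinds of Attacker. We write $A\preceq B$ if $A\le B+o(G^\gamma)$ as $G\to\infty$ with the system fixed.

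We make two conventions in the proofs for Secs.~4 and 5. First, by (\ref{eq:transfer}) it suffices to bound the \emph{nominal cost} $\sum_e\kappa_e\E w_e^\gamma$. Measuring outlays and hardnesses in units of $G$ divides this cost by $G^\gamma$, so we take $G=1$. Second, when a construction prescribes $w_e$, the hardness actually installed is $\max(w_e,w_e^0)$. The cost $k_e$ is the same, and each deterrence proof applies as written to the installed hardness.

For Class I with $\beta\ge1$, (\ref{eq:GL}) makes the errors explicit. Our upper bounds on prices then hold for every $G$, and so do our lower bounds after subtracting $\sum_ed_e/\alpha_e$.

\section{Attacker's Problem: Lower Bounds on the Price}

Fix a policy. A \emph{schedule} for a component is a list of outlays, one for each wave, which are made for as long as the component is unbroken. Define the \emph{toll}
\[
\ell_e=\inf_{\text{schedules}}\big\{\E[\text{outlay on }e]+\Pr[e\text{ ends unbroken}]\big\}\in[0,1].
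\]

\begin{proposition}\label{prop:route}
If the focused Attacker's profit is at most $T$, then $\sum_{e\in P}\ell_e\ge1-T$ for every route $P$. In particular, the tolls of a deterring policy are admissible.
\end{proposition}

\textit{Proof:} Run nearly optimal schedules on all components of $P$ at once. By the union bound, the supremum of the resulting profits is at least $1-\sum_{e\in P}\ell_e$. \qed

This argument allows arbitrary correlations in the policy. It remains to find the cost of a given toll.

\begin{proposition}\label{prop:toll}
With $\Gamma$ denoting Euler's gamma function,
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item if $r<\infty$, then $\E w_e^\gamma\ge\{\ell_e/(r+1)\}^{p_r}/\Gamma(1+\gamma)$;
\item if $r=1$, then $\E w_e^\gamma\ge\ell_e^{1+\gamma}/\Gamma(2+\gamma)$;
\item if $r=\infty$, then $\E w_e^\gamma\ge\ell_e^{\max(1,\gamma)}$;
\item if $\gamma<1$ and $w_e$ is deterministic, then $w_e^\gamma\ge(1-\gamma)\ell_e$ for every $r$.
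\end{enumerate}
\end{proposition}

\textit{Proof:} We drop the subscript, and note that $\E\theta^\gamma=\Gamma(1+\gamma)\E w^\gamma$.

(i) Let $\rho=(\E\theta^\gamma)^{1/p}$. We must show that $\ell\le(r+1)\rho$, and may assume $\rho<1$. Spend $a_{j-1}$ in wave $j$. By Markov's inequality and (\ref{eq:ladder}), the component survives wave $j$ with probability at most $\rho^p/a_{j-1}^\gamma=\rho/a_j$. So each wave has expected outlay at most $\rho$, and the component ends unbroken with probability at most $\rho/a_r=\rho$.

(ii) For every $x$ we have $\Pr[\theta>x]\ge\ell-x$. Hence
\[
\E\theta^\gamma\ge\int_0^\ell\gamma x^{\gamma-1}(\ell-x)\,dx=\frac{\ell^{1+\gamma}}{1+\gamma}.
\]

(iii) Let $m(t)=\E\min(\theta,t)$, so that $m'(t)=\Pr[\theta>t]$ almost everywhere. Spending up to a total of $t$ in arbitrarily small steps shows that $m+m'\ge\ell$. Since $m(0)=0$,
\[
m(t)\ge\ell(1-\ee^{-t})=\ell\,\E\min(\xi,t).
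\]
If $\gamma\ge1$, let $t\to\infty$ to get $\E w\ge\ell$, and apply Jensen's inequality. If $\gamma<1$, the identity $z^\gamma=\gamma(1-\gamma)\int_0^\infty t^{\gamma-2}\min(z,t)\,dt$ gives $\E\theta^\gamma\ge\ell\,\E\xi^\gamma$, i.e., $\E w^\gamma\ge\ell$.

(iv) We may assume $w=\ee^{-y}<1$. The single outlay $wy$ gives $\ell\le w(1+y)$, and $(1-\gamma)(1+y)\le\ee^{(1-\gamma)y}=w^{\gamma-1}$. \qed

\section{Defender's Problem: Constructions and Limits}

\subsection{Focused Attackers}

\begin{theorem}\label{thm:main}
For every system satisfying (\ref{eq:ass}) and every finite $r\ge1$,
\[
c(r,\gamma)\,G^\gamma\Mod_{p_r}\ \preceq\ \Pi_r^\foc\ \preceq\ C(r,\gamma)\,G^\gamma\Mod_{p_r},
\]
where
\[
c(r,\gamma)=\frac{(r+1)^{-p_r}}{\Gamma(1+\gamma)},\qquad
C(r,\gamma)=6^\gamma\Big(r+\frac1{2\gamma}\Big)(8K^29^r)^{p_r}.
\]
The upper bound is achieved by hardening the components independently.
\end{theorem}

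The lower bound follows from Props.~\ref{prop:route} and \ref{prop:toll}(i). For the upper bound, let $\rho^*$ attain $\Mod_p$, and set
\[
W_n=8K^29^n,\qquad\rho_e=\min(1,W_r\rho_e^*).
\]
A component with $\rho_e=0$ receives no investment. Every other component forms the ladder $a_i=a_{e,i}$ of $\rho=\rho_e$. It independently draws $V$, uniform on $(0,1)$, and a \emph{level} $J\in\{0,\dots,r-1\}$ with $\Pr[J\ge i]=\rho/a_i$. Its hardness is
\begin{equation}\label{eq:policy}
w=\begin{cases}
6a_{J-1},&J\le r-2,\\[2pt]
6\max\big\{a_{r-2},\ a_{r-1}V^{2/a_{r-1}}\big\},&J=r-1.
\end{cases}
\end{equation}
Since $\E V^{2\gamma/a}\le a/(2\gamma)$, (\ref{eq:ladder}) gives
\[
\E w^\gamma\le6^\gamma\Big\{\sum_{i=0}^{r-1}\frac{\rho}{a_i}a_{i-1}^\gamma+\frac{\rho\,a_{r-1}^\gamma}{2\gamma}\Big\}
=6^\gamma\Big(r+\frac1{2\gamma}\Big)\rho^p .
\]
So the nominal cost is at most $C(r,\gamma)\Mod_p$, and the theorem follows from the next result.

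\begin{proposition}\label{prop:deter}
The policy (\ref{eq:policy}) deters the focused Attacker with $r$ waves.
\end{proposition}

The proof is in Appendix A.1. The difficulty is that the Attacker may probe very cheaply and continue only after a lucky outcome. We show that a wave of cost $t$ leaves it in a profitable position with probability at most $t$, however small $t$ is.

\subsection{Free Attackers with One or Two Waves}

\begin{theorem}\label{thm:free}
For every attack graph satisfying (\ref{eq:ass}),
\begin{align*}
G^\gamma\Mod_{p_1}/\,\Gamma(2+\gamma)\ &\preceq\ \Pi_1^\free\ \preceq\ G^\gamma\Mod_{p_1},\\
c(2,\gamma)\,G^\gamma\Mod_{p_2}\ &\preceq\ \Pi_2^\free\ \preceq\ (8\cdot2^\gamma+4^\gamma)\,G^\gamma\Mod_{p_2}.
\end{align*}
\end{theorem}

\textit{Proof:} The lower bounds follow from Props.~\ref{prop:route} and \ref{prop:toll}.

Let $\rho^*$ attain the modulus in question. For each vertex, let $\varphi$ be its $\rho^*$-distance from the source, truncated at 1. To an edge $e$ from $b$ to $b'$ assign the interval $I_e=[\varphi(b),\varphi(b'))$, which may be empty. An undirected edge is oriented toward the larger value of $\varphi$. Put $\rho_e=|I_e|\le\rho_e^*$. Edges with $\rho_e=0$ receive no investment and are omitted from the sums below.

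Draw $u$ uniformly from $[0,1)$, and let $F=\{e:u\in I_e\}$. The intervals along any route cover $[0,1)$, so a breach requires breaking an edge of $F$. It suffices to consider deterministic attacks. We write $|x|$ for the total outlay in a wave $x$.

\emph{One wave.} Give hardness $\rho_e$ to each $e\in F$, and invest nowhere else. The nominal cost is $\sum_e\kappa_e\rho_e^{1+\gamma}\le\Mod_{p_1}$. By (\ref{eq:break}), the breach probability is at most $\sum_e\rho_e(x_e/\rho_e)\le|x|$.

\emph{Two waves.} Let $\eta=\eta_1=\gamma/(1+\gamma)$. Fix a set of digit positions that contains exactly $\lfloor(1-\eta)n\rfloor$ of the first $n$, for every $n$. Let $\mathcal D$ be the binary digits of $u$ in these positions. Given $\mathcal D$, the point $u$ is distributed over a Cantor set. Put $\pi_e=\Pr[e\in F\mid\mathcal D]$.

A dyadic interval of length $2^{-n}$ is consistent with $\mathcal D$ with probability $2^{-\lfloor(1-\eta)n\rfloor}$, and then contains $u$ with conditional probability at most $2^{-\eta n}$. If $2^{-n-1}<\rho_e\le2^{-n}$, then $I_e$ meets at most two such intervals. Therefore
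\begin{equation}\label{eq:cantor}
\pi_e\le4\rho_e^\eta,\qquad\Pr[\pi_e>0]\le8\rho_e^{1-\eta}.
\end{equation}
Define the decoy hardness $w'_e=2\rho_e\mathbf 1\{\pi_e>0\}$. The policy sets $w_e=4\rho_e^\eta$ on $F$, and $w_e=w_e'$ elsewhere. Almost surely, $w_e\ge w'_e=2\rho_e$ on $F$. By (\ref{eq:cantor}) and (\ref{eq:ladder}),
\[
\E w_e^\gamma\le8\rho_e^{1-\eta}(2\rho_e)^\gamma+\rho_e(4\rho_e^\eta)^\gamma=(8\cdot2^\gamma+4^\gamma)\rho_e^{p_2},
\]
which gives the required cost.

Let $x$ be the first wave, $O$ the set of edges it breaks, and $y(O)$ the second wave. Let $O'$ be the set that $x$ would break under $w'$, with the same $\xi$. Let $A$ be the event that $O'$ meets $F$. Then
\[
\Pr[A]\le\sum_e\rho_e\frac{x_e}{2\rho_e}\le\frac{|x|}2 .
\]
Outside $A$ we have $O=O'$, and all of $F$ survives the first wave. Applying (\ref{eq:break}) to the second wave,
\[
\Pr[\text{breach}]\le\Pr[A]+\E\min\Big\{1,\sum_{e\in F}\frac{y_e(O')}{4\rho_e^\eta}\Big\}.
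\]
Now $O'$ is a function of $(\mathcal D,\xi)$. Condition on these, and apply Jensen's inequality and (\ref{eq:cantor}). The last expectation is then at most
\[
\E\min\{1,|y(O')|\}\le\E|y(O)|+\Pr[A].
\]
So the breach probability is at most $|x|+\E|y(O)|$, which is the expected outlay. \qed

\subsection{Free Attackers with Three or More Waves}

The restriction to two waves cannot be dropped.

\begin{theorem}\label{thm:fail}
Let $\gamma=1$ and $3\le r<\infty$. For every $C>0$ there is an acyclic attack graph with Class I components such that $\Mod_{p_r}\le2$ and $CG\preceq\Pi_r^\free$.
\end{theorem}

The proof is in Appendix A.2. There the Attacker samples the components of long detours, and learns a wave early which shortcuts it needs. No other exponent can repair the law, since on layers in series free and focused Attackers coincide, which forces the exponent $p_r$.

\subsection{Unlimited Waves}

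\begin{theorem}\label{thm:inf}
Assume (\ref{eq:ass}). For every attack graph, and for every system if $\gamma\ge1$, both $\Pi_\infty^\foc$ and $\Pi_\infty^\free$ equal $G^\gamma\Mod_{\max(1,\gamma)}+o(G^\gamma)$ as $G\to\infty$. A deterministic policy achieves this value.
\end{theorem}

\textit{Proof:} The lower bound follows from Props.~\ref{prop:route} and \ref{prop:toll}(iii). If $\gamma\ge1$, let $w$ attain $\Mod_\gamma$. Otherwise let $w$ be the indicator of a minimum cut. In both cases $w$ is admissible and has the stated nominal cost. Admissibility gives $\Pr[\text{breach}]\le\sum_ew_e\Pr[e\text{ is broken}]$. Summing (\ref{eq:break}) over the waves bounds the right-hand side by the expected outlay. \qed

Note that $p_r$ decreases from $1+\gamma$ to $\max(1,\gamma)$ as $r$ increases.

\section{Defender's Optimal Investment}

Deterrence need not be worth its price. As in \cite{EM}, the Defender minimizes $\Phi=LT+I$. Here $L$ is the loss from a breach, $I$ is the cost of the policy, and $T$ is the breach probability under the Attacker's best response. Ties are broken by any fixed rule.

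\subsection{A Cap on Investment}

\begin{theorem}\label{thm:cap}
Fix a system satisfying (\ref{eq:ass}) and a free Attacker with one wave, and let $G,L\to\infty$. Policies whose loss $\Phi$ is within $o(L)$ of the optimum have expected investment
\[
I\le\frac{L}{1+\gamma}+o(L).
\]
The constant is best possible, even for a single component.
\end{theorem}

\textit{Proof:} We use the original monetary units. Let $w$ be such a policy. Then $I\le L+o(L)$, since the Defender may invest nothing. Let $U(g)$ be the best profit against $w$ of an Attacker with gain $g$. Fix $0<t<t'<1$. Consider the policy that invests nothing with probability $1-t$, and otherwise installs $\max(t'w,w^0)$. For $g=O(G)$, the best profit against it is
\begin{equation}\label{eq:scale}
\widetilde U(g)=(1-t)g+t'\,U(tg/t')+o(G).
\end{equation}
Indeed, with zero initial hardness, rescaling the outlays by $t'$ would give this formula without error. Initial hardness can only lower the profit. An extra outlay of $\sqrt G$ on each component overcomes it with probability $1-o(1)$.

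Let $\widetilde T$ be the new breach probability, and put $g=t'G/t$. A best response for one gain is available for any other, so
\[
\widetilde T\,(g-G)\le\widetilde U(g)-\widetilde U(G),\qquad U(G)-U(tG/t')\le TG(1-t/t').
\]
With (\ref{eq:scale}), these give $\widetilde T\le1-t+tT+o(1)$. By (\ref{eq:transfer}), the new policy costs at most $t\,t'^{\gamma}I+o(L)$. Near-optimality of $w$ now implies
\[
(1-t\,t'^{\gamma})I\le(1-t)L+o(L).
\]
Hence $\limsup I/L\le(1-t)/(1-t\,t'^{\gamma})$. Let $t'\downarrow t$ and then $t\uparrow1$.

For sharpness, take one component and $L=(1+\gamma)\kappa G^\gamma$. Against any policy, the best outlay $x$ satisfies $G\,\E[w^{-1}\ee^{-x/w}]\le1$, and $1-T=\E\,\ee^{-x/w}$. Jensen's inequality, under the measure with density $\ee^{-x/w}/(1-T)$, gives
\[
\E w^\gamma\ge\E[w^\gamma\ee^{-x/w}]\ge(1-T)^{1+\gamma}G^\gamma .
\]
Thus $\Phi\ge\kappa G^\gamma\{(1+\gamma)T+(1-T)^{1+\gamma}\}-o(L)$. The expression in braces has its unique minimum, equal to 1, at $T=0$. The policy $w=G$ deters at cost $\kappa G^\gamma+o(L)$. So nearly optimal policies have $T\to0$ and $I=L/(1+\gamma)+o(L)$. \qed

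\subsection{Comparisons with the Ebel-Mitra Model}

For Class I with $\beta=1$, the optimal public investment can approach $L$. By Theorem \ref{thm:cap}, the optimal hidden investment against the same Attacker is asymptotically at most $L/2$ in expectation.

The saving from secrecy can be much larger in a network. For $k$ identical layers in series, $\Mod_p=\kappa k^{1-p}$. When $\gamma<1$, Prop.~\ref{prop:toll}(iv) shows that public deterrence has nominal cost at least $(1-\gamma)\kappa G^\gamma$, however many layers there are. Hidden deterrence costs of order $\kappa G^\gamma k^{1-p_r}$. For $\beta=2$, the factor $k^{1-p_r}$ is $k^{-1/2}$, $k^{-1/6}$ and $k^{-1/14}$ for one, two and three waves.

Finally, consider the decision types ``all in'', ``some'' and ``none'' of \cite{EM}. A policy with breach probability $T$ leaves the Attacker a profit of at most $TG$. By Sec.~4 its nominal cost is at least $c(r,\gamma)(1-T)^{p_r}G^\gamma\Mod_{p_r}$. Let $G\to\infty$ with $L/G^\gamma$ fixed, and treat $T\ge1/2$ and $T<1/2$ separately. It follows that, in the settings of Theorems \ref{thm:main} and \ref{thm:free}, the optimal loss is of order $\min(L,G^\gamma\Mod_{p_r})$. So the better of ``all in'' and ``none'' is asymptotically optimal within a factor depending only on $r$ and $\gamma$.

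\section{Conclusions}

For power-law effort functions and large gains, the price of deterring a focused Attacker is given, up to constants, by one convex program. Its exponent combines the Defender's technology with the Attacker's opportunities to learn.

Several questions remain. For free Attackers with $3\le r<\infty$ we have not determined the price. It lies between $\Pi_r^\foc$ and $\Pi_\infty^\free$, and Theorem \ref{thm:fail} shows that for $\gamma=1$ it is not given by a modulus. Our constant $C(r,\gamma)$ grows exponentially in $r$, and we have not tried to optimize it. Gordon and Loeb's Class II lies outside (\ref{eq:ass}). It would also be useful to treat Attackers who can test a component only after reaching it, and Defenders who draw a new configuration between waves.

\section*{Appendix}

\subsection*{A.1}

\textit{Proof of Prop.~\ref{prop:deter}:} We use the following Chernoff bounds \cite{DP}. Let $\Sigma$ be a sum of independent variables with values in $[0,\delta]$, and let $\mu=\E\Sigma$. Then $\Pr[\Sigma\le\mu/2]\le\ee^{-\mu/(8\delta)}$. If $\delta=1$ and $y\ge\mu$, then $\Pr[\Sigma\ge y]\le(\ee\mu/y)^y$.

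Let $S$ be a set of components with $\rho_e>0$. In the game $\mathcal G(S,i,n)$, the Attacker has $n$ waves and gains 1 if it breaks all of $S$. The components are unbroken and independent, and each has the distribution (\ref{eq:policy}) conditioned on $J_e\ge i$. In particular, $w_e\ge6a_{e,i-1}$.

\textbf{Claim.} \emph{If $0\le i\le r-1$, $i+n\le r$ and $\sum_{e\in S}a_{e,i}\ge W_n$, then no attack in $\mathcal G(S,i,n)$ has positive profit.}

The claim implies the proposition. If the chosen route $P$ contains a component with $\rho_e=1$, then $w_e\ge6$, and (\ref{eq:break}) shows that this component alone deters. Otherwise $\sum_{e\in P}\rho_e\ge W_r$, and the claim applies to $S=\{e\in P:\rho_e>0\}$ with $i=0$ and $n=r$.

We prove the claim by induction on $n$. For $n=0$ it holds because $S$ is nonempty. Let $n\ge1$ and $W=W_{n-1}\ge8K^2$. We may assume that the first wave $x$ is deterministic, with total outlay $t$. If $t\ge1$ there is no profit, and if $t=0$ the induction hypothesis applies. So let $0<t<1$.

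Call $a_{e,i}$ the \emph{weight} of $e$, and call $e$ \emph{light} if $x_e\le t\,a_{e,i}$. The other components have total weight at most $\sum_ex_e/t=1$. So the light components have total weight at least $9W-1\ge8W$.

\emph{The top level.} Suppose $i=r-1$, so that $n=1$. A light component of weight $a\le1$ breaks with probability at most
\[
\Pr\big[6aV^{2/a}\xi\le ta\big]\le\E\Big(\frac t{6\xi}\Big)^{a/2}\le\Big(\frac{\pi t}6\Big)^{a/2}\le t^{a/2},
\]
by Jensen's inequality and $\E\xi^{-1/2}=\sqrt\pi$. By independence, all light components break with probability at most $t^{4W}\le t$. So there is no profit.

\emph{Lower levels.} Suppose $i\le r-2$. Take independent uniform variables $Y_e$, and let $e$ break in this wave if $Y_e\le1-\ee^{-x_e/w_e}$. Later waves use fresh randomness. Divide the light components into $S_1$, those of weight at least $t^{1/(2K)}$, and $S_2$, the rest. One of the two sets has total weight at least $4W$.

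In each case we define a random set $S'$ of components that survive the wave. We then reveal $S'$, together with the hardness and state of every component outside it, and require the Attacker to break only $S'$. This information determines what the Attacker actually sees, so these changes can only help it.

\emph{Case 1: $S_1$ has total weight $A\ge4W$.} For $e\in S_1$, (\ref{eq:K}) gives $w_e\ge6a_{e,i}^K\ge6\sqrt t$, and so $x_e/w_e\le\sqrt t/6$. Hence all components of
\[
S'=\{e\in S_1:Y_e>\sqrt t/6\}
\]
survive. Membership in $S'$ is independent of hardness, so the remaining game is $\mathcal G(S',i,n-1)$. The weight of $S_1\setminus S'$ has mean $A\sqrt t/6$. It is at least $A/2$ with probability at most
\[
(\ee\sqrt t/3)^{A/2}\le t^{A/4}\le t .
\]
Otherwise $S'$ has weight at least $W$.

\emph{Case 2: $S_2$ has total weight at least $4W$.} If $e\in S_2$ and $J_e\ge i+1$, then $w_e\ge6a_{e,i}$, and so $x_e/w_e\le1/6$. Hence all components of
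\[
S'=\{e\in S_2:J_e\ge i+1,\ Y_e>1/6\}
\]
survive, and the remaining game is $\mathcal G(S',i+1,n-1)$. The components of $S_2$ belong to $S'$ independently, with probabilities $\frac56a_{e,i}/a_{e,i+1}$. So $\Sigma=\sum_{e\in S'}a_{e,i+1}$ has mean $\mu\ge2W$. By (\ref{eq:K}), its terms satisfy $a_{e,i+1}\le a_{e,i}^{1/K}\le\delta$, where $\delta=t^{1/(2K^2)}$. Therefore
\[
\Pr[\Sigma<W]\le\ee^{-\mu/(8\delta)}\le\ee^{-2K^2/\delta}\le\delta^{2K^2}=t .
\]

In both cases the induction hypothesis applies to the remaining game, except with probability at most $t$. In the exceptional event the remaining profit is at most 1. Since the first wave cost $t$, the total profit is at most 0. \qed

\subsection*{A.2}

\textit{Proof of Theorem \ref{thm:fail}:} Here $p=1+1/r$ and $\E\theta_e=\E w_e$. Let $\Lambda$ be a large integer, and put
\[
N=\Lambda^{3r+3},\qquad b_l=2^{N+l}\quad(1\le l\le N),\qquad B=2^{3N}.
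\]
Constants in $O(\cdot)$ depend only on $r$ and $C$.

\emph{The graph.} The vertices are the multiples of $B^{-r}$ in $[0,1]$, with source 0 and target 1. For each $m\in\{b_1,\dots,b_N,B\}$ there is an \emph{$m$-chain} of $m^r$ edges, which lead from $j/m^r$ to $(j+1)/m^r$. Choose the $d_e$ so that $\kappa_e=b_l/N$ on the $b_l$-chain and $\kappa_e=B$ on the $B$-chain. The vector equal to $m^{-r}$ on each $m$-chain is admissible, and shows that $\Mod_p\le2$.

We show that no policy of nominal cost at most $C$ deters. Fix such a policy, and let $\Theta_m$ be the expected sum of the thresholds on the $m$-chain. Then
\[
\frac1N\sum_lb_l\Theta_{b_l}+B\Theta_B\le C .
\]

\emph{Choice of a chain.} Let $\nu(X)$ be the expected number of edges of the $B$-chain with threshold above $X$. Put $X_l=\Lambda^{1-2r}/(b_lB^2)$. These numbers form a geometric sequence with ratio $1/2$, so $\sum_lX_l\nu(X_l)\le2\Theta_B$. By averaging, there is an $l$ for which $b=b_l$ and $X=X_l$ satisfy
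\begin{equation}\tag{A2.1}\label{eq:choice}
b\,\Theta_b+NBX\nu(X)\le2C .
\end{equation}
Call the edges of the $b$-chain \emph{coarse}, and those of the $B$-chain \emph{fine}. Each coarse edge has a \emph{detour} of fine edges with the same endpoints. For $m\in\{b,B\}$, Markov's inequality gives
\begin{equation}\tag{A2.2}\label{eq:markov}
\E\,\#\{e\text{ in the }m\text{-chain}:\theta_e>x\}=O\big(1/(mx)\big).
\end{equation}
To \emph{raise} an edge to $x$ means to bring the cumulative outlay on it up to $x$, if it is unbroken and has received less. The attack has four parts.

\emph{(a) Routine outlays.} In each wave $j\le r-1$, and for $m\in\{b,B\}$, raise the edges of the $m$-chain to $x_j(m)=m^{j-1-r}\Lambda^{-j}$. By (\ref{eq:markov}), the expected number with threshold above $x_j(m)$ is $O(m^{r-j}\Lambda^j)$. So the expected cost of these outlays is $O(1/\Lambda)$ in each wave.

\emph{(b) Sampling.} Sample each fine edge independently with probability $q=b\Lambda^{r+1}/B\le1$. In wave $r-2$, raise the sampled edges to $X$. The expected cost is $O(qXB^3\Lambda^{r-3})=O(1/\Lambda)$. \emph{Flag} a coarse edge if a sampled edge of its detour survives this wave. By (\ref{eq:choice}), the expected number of flagged edges is at most
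\[
q\,\nu(X)=O(b^2\Lambda^{3r}/N)=O(b^2/\Lambda^3).
\]

\emph{(c) Flagged edges.} In wave $r-1$, raise the flagged edges to $\Lambda^2/b^2$, at expected cost $O(1/\Lambda)$. By (\ref{eq:markov}), an expected $O(b/\Lambda^2)$ of them survive. In wave $r$, raise these to $\Lambda/b$. This costs $O(1/\Lambda)$ in expectation, and by (\ref{eq:markov}) breaks them all with probability $1-O(1/\Lambda)$.

\emph{(d) Unflagged edges.} In wave $r$, raise to $\Lambda/B$ all fine edges on the detours of unflagged, unbroken coarse edges. By (\ref{eq:markov}), they all break with probability $1-O(1/\Lambda)$.

To bound the cost, condition on the thresholds. A fine edge that is unbroken before wave $r$ has threshold above $x_{r-1}(B)\ge\max\{X,x_{r-2}(B)\}$. Any edge with such a threshold causes a flag if it is sampled. So a detour with $h$ such edges belongs to an unflagged coarse edge with probability at most $(1-q)^h$. Its expected contribution to the number of edges raised is at most $h(1-q)^h\le1/q$. Only coarse edges with threshold above $x_{r-1}(b)$ are involved, and their expected number is $O(b\Lambda^{r-1})$. The expected cost is therefore
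\[
O\Big(\frac{b\Lambda^{r-1}}q\cdot\frac\Lambda B\Big)=O(1/\Lambda).
\]

With probability $1-O(1/\Lambda)$, every coarse edge is either broken or has a completely broken detour, and the system is breached. The total expected outlay is $O(1/\Lambda)$. For large $\Lambda$ the profit is positive. \qed

\end{document}
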